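# STRONG CONVERGENCE FOR SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEMS UNDER A JOINT RELAXED MONOTONICITY CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Osisiogu, Adum and Izuchukwu proved a strong convergence theorem for a split generalized mixed equilibrium problem with two relaxed $\eta$-$\alpha$ monotone mappings in Hilbert spaces. Their proof needs a sign condition on each function $\alpha$, which makes both halves of the problem monotone. We require instead that the even parts of these functions be bounded below by the quadratic forms of known bounded self-adjoint operators $B_1,B_2$, and we impose a condition only on the pair. Let $A$ be the linking operator, and suppose that a solution exists. If $B_1+\lambda A^*B_2A$ is positive semidefinite for a known $\lambda>0$, a corrected self-adaptive viscosity algorithm converges strongly, although each half may be nonmonotone on an infinite-dimensional subspace. A second algorithm, based on finite searches, converges strongly if we are given combinations $\lambda_1B_1+\lambda_2A^*B_2A$, with $\lambda_1,\lambda_2\ge1$, that are positive semidefinite up to given finite-rank operators and arbitrarily small multiples of the identity. When neither $B_1$ nor $A^*B_2A$ is positive semidefinite, this condition is also necessary: without it, no deterministic or randomized method using pointwise evaluations converges, even weakly, to a solution of every solvable problem with the given $A,B_1,B_2$.

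*Key words and phrases:* Relaxed monotone mappings, split generalized mixed equilibrium problem, nonmonotone bifunction, self-adaptive step size, strong convergence.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 49J40.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping $F:C\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if $\langle Fx-Fy,x-y\rangle\ge\mu\|Fx-Fy\|^2$ on $C$. Let $\eta:C\times C\to H$, and let $\alpha:H\to\mathbb R$ be positively homogeneous of degree greater than one. Following Fang and Huang [10], we call $T:C\to H$ *relaxed $\eta$-$\alpha$ monotone* if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\quad\forall x,y\in C.$$
It is *$\eta$-hemicontinuous* if $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$ for all $x,y\in C$.

The equilibrium problem of Blum and Oettli [3] asks for $x\in C$ with $\phi(x,y)\ge0$ for all $y\in C$. The usual hypotheses on $\phi:C\times C\to\mathbb R$ are:

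- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(x+t(z-x),y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

In the mixed problem, $\phi$ is replaced by
$$G(x,y)=\phi(x,y)+\langle Tx,\eta(y,x)\rangle+f(y)-f(x),\qquad x,y\in\operatorname{dom}f,$$
where $f:C\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. For $x\in\operatorname{dom}f$ put
$$Mx=\{v\in H:\ G(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in\operatorname{dom}f\},$$
and put $Mx=\emptyset$ otherwise. The solutions of the mixed problem are the zeros of $M$, and its resolvent is $J_r=(I+rM)^{-1}$. Hybrid projection methods based on this resolvent were studied by Wang *et al.* [22] and Chen *et al.* [5].

Osisiogu *et al.* [16] considered two sets of such data, indexed by $i=1,2$, in spaces $H_1,H_2$ linked by a bounded linear operator $A$. Their Split Generalized Mixed Equilibrium Problem (SGMEP) is to find $x\in C_1$ such that
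$$0\in M_1x+Fx,\qquad 0\in M_2(Ax),\qquad S(Ax)=Ax,\tag{1.1}$$
where $F$ is $\mu$-inverse strongly monotone and $S$ is nonexpansive. We write $\Gamma$ for its solution set. Adapting a method of Shehu and Iyiola [19], they proposed the iteration
$$\begin{cases}y_n=a_ng(x_n)+(1-a_n)x_n,\\ p_n=y_n-J^{(1)}_{r_n}(y_n-r_nFy_n),\qquad q_n=Ay_n-SJ^{(2)}_{r_n}Ay_n,\\ x_{n+1}=y_n-\beta_nt_n\dfrac{\|p_n\|^2+\|q_n\|^2}{2\|p_n+A^*q_n\|^2}\,(p_n+A^*q_n),\end{cases}\tag{1.2}$$
where $g$ is a contraction. For $0<\inf r_n\le\sup r_n<2\mu$ and standard control sequences, [16, Theorem 3.3] gives strong convergence to the point $z=P_\Gamma g(z)$. Through Lemmas 2.3, 3.1 and 3.2 of that paper, the proof uses the antisymmetry of $\eta_i$ and the sign condition
$$\alpha_i(x-y)+\alpha_i(y-x)\ge0\quad\forall x,y\in C_i,\quad i=1,2.\tag{1.3}$$

**Remark 1.1.** These two hypotheses force $G_i(x,y)+G_i(y,x)\le0$, so each half of (1.1) is a monotone problem. Later work on related split equilibrium problems adds inertia, further constraints or vanishing resolvent parameters [12, 15, 21], within the monotone setting. Projection methods for nonmonotone equilibrium problems, such as [7], usually assume a solution of the dual (Minty) problem.

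We replace (1.3) by
$$\alpha_i(x-y)+\alpha_i(y-x)\ge2\langle B_i(x-y),x-y\rangle\quad\forall x,y\in C_i,\tag{1.4}$$
where $B_i$ is bounded and self-adjoint, with no sign restriction. For $h\in H_1$ and $\lambda=(\lambda_1,\lambda_2)$, set
$$Q_1(h)=\langle B_1h,h\rangle,\qquad Q_2(h)=\langle B_2Ah,Ah\rangle,\qquad Q_\lambda=\lambda_1Q_1+\lambda_2Q_2.$$
We consider two joint conditions.

- **(J₀)** $Q_\lambda\ge0$ for some $\lambda\in[1,\infty)^2$.
- **(J)** For every $\tau>0$ there are $\lambda\in[1,\infty)^2$ and a bounded finite-rank operator $K$ on $H_1$ such that $Q_\lambda(h)\ge-\tau\|h\|^2-\|Kh\|^2$ for all $h$.

Condition (1.3) is the case $B_1=B_2=0$, and (J₀) implies (J). The following examples use $\eta_i(x,y)=x-y$, $C_i=H_i=H$, $A=S=I$, and $\phi_i$, $f_i$, $F$ equal to zero.

**Example 1.1.** Let $P$ be an orthogonal projection and let $\Psi_1,\Psi_2$ be arbitrary nonexpansive mappings. Then $T_1=2P+\Psi_1$ and $T_2=2(I-P)+\Psi_2$ are relaxed monotone with $\alpha_i(h)=\langle B_ih,h\rangle$, where $B_1=2P-I=-B_2$. Thus (J₀) holds.

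On $L^2(0,1)\times L^2(0,1)$ this includes $T_1(u,v)=(2u,\sin v)$ and $T_2(u,v)=(\sin u,2v)$. Neither half then has a Minty solution or a weakly closed solution set, and the negative parts of both $B_i$ are noncompact.

**Example 1.2.** Iteration (1.2) can diverge under (J₀). Take $H=\mathbb R$, $T_1x=x$, $T_2x=-x$ and $g=0$, so that $\Gamma=\{0\}$. With $r_n=\beta_n=\frac12$ and $t_n=1$, it becomes $x_{n+1}=\frac{17}{12}(1-a_n)x_n$.

Under the standing hypotheses of Assumption 3.1, which include $\Gamma\ne\emptyset$, we prove three results.

1. Under (J₀), a corrected form of (1.2) that uses $B_1,B_2$ and $\lambda$ converges strongly to $z=P_\Gamma g(z)$ (Theorem 3.4).
2. Under (J), where $\Gamma$ may be nonconvex, an algorithm supplied also with the data in (J) converges strongly to a solution (Theorem 3.6). No rate is claimed.
3. If each of $Q_1,Q_2$ takes a negative value, (J) is necessary for any method to solve all problems with the given $A,B_1,B_2$ (Theorem 3.8).

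Compensating the nonmonotonicity of one operator by another is an established idea for zeros of *sums*; see Dao and Phan [6], Rockafellar [17] and Alcantara *et al.* [1]. Problem (1.1) is different because both terms must vanish separately. In Example 1.2, every point is a zero of $T_1+T_2$. We know of no earlier result for (1.1) under (J₀) or (J).

Several of our tools have precedents. Separating half-spaces built from graph points come from projective splitting [8], and the step range $r<4\mu$ appears in [11]. The inner search uses Haugazeau's step (see [2]). The backtracking is related to selection from closed sets in computable analysis [4]. The necessity proof combines a resisting oracle [14] with the convexity of the joint essential numerical range [13].

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $\mathbb B(u,R)$ for a closed ball. The following known facts will be used.

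**Lemma 2.1.** [2] *Let $S:H\to H$ be nonexpansive and let $C$ be nonempty, closed and convex.*

(i) *$I-S$ is $\frac12$-inverse strongly monotone.*

(ii) *If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

(iii) *For $u\in H$ and $z\in C$, we have $\langle u-P_Cu,z-P_Cu\rangle\le0$, and hence $\|z-P_Cu\|^2\le\|z-u\|^2-\|u-P_Cu\|^2$.*

**Lemma 2.2.** [9] *Let $D\subset H$ be nonempty and let $E(w)$, $w\in D$, be weakly compact sets. If $\operatorname{conv}\{w_1,\dots,w_m\}\subset\bigcup_jE(w_j)$ for all finite subsets of $D$, then $\bigcap_{w\in D}E(w)\neq\emptyset$.*

**Lemma 2.3.** [18] *Let $s_n\ge0$, $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $s_{n+1}\le(1-\delta_n)s_n+\delta_nc_n$. Suppose that $\limsup_kc_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

The last lemma is the Debrunner–Flor extension theorem applied to the inverse operator.

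**Lemma 2.4.** [2, Chapters 20 and 21] *A monotone operator on $H$ with nonempty bounded range has a maximal monotone extension $N$ with bounded range and domain $H$. The values of $N$ are closed and convex. If $v_n\in Nx_n$, $x_n\to x$ and $v_n\rightharpoonup v$, then $v\in Nx$.*

## 3. MAIN RESULTS

**Assumption 3.1.** For $i=1,2$, $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$, and the following hold.

(i) $\phi_i$ satisfies (A1)–(A4), and $f_i$ is proper, convex and lower semicontinuous.

(ii) $T_i:C_i\to H_i$ is $\eta_i$-hemicontinuous and relaxed $\eta_i$-$\alpha_i$ monotone, and (1.4) holds.

(iii) $\eta_i(x,y)=-\eta_i(y,x)$, and $x\mapsto\langle T_iv,\eta_i(x,y)\rangle$ is convex and lower semicontinuous for all $v,y\in C_i$.

(iv) $A:H_1\to H_2$ is bounded and linear, $F:C_1\to H_1$ is $\mu$-inverse strongly monotone, $S:C_2\to H_2$ is nonexpansive, and $\Gamma\ne\emptyset$.

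The convexity in (iii) is the usual hypothesis for the existence of the resolvent, which [16] takes from [5]. We use it only for that purpose.

Let $g:C_1\to H_1$ be a contraction with constant $\kappa<1$. We extend $F$, $g$ and $S$ to the whole spaces by composing them with $P_{C_1}$ or $P_{C_2}$. This changes neither $\Gamma$ nor their Lipschitz constants. We also write $A_1=I$ and $A_2=A$.

**Lemma 3.1.** *For $i=1,2$,*
$$\langle v-v',y-y'\rangle\ge\langle B_i(y-y'),y-y'\rangle\quad\text{whenever }v\in M_iy,\ v'\in M_iy'.\tag{3.1}$$
*If $r>0$ and $r\|B_i\|<1$, then $J_r^{(i)}$ is single-valued and defined on all of $H_i$.*

*Proof.* We drop the index and put $D=\operatorname{dom}f$. By the antisymmetry of $\eta$, the expression $\langle Tx-Ty,\eta(x,y)\rangle$ is symmetric in $x,y$. Hence (A2) and (1.4) give
$$G(x,y)+G(y,x)\le-\langle Tx-Ty,\eta(x,y)\rangle\le-\langle B(x-y),x-y\rangle.\tag{3.2}$$
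Adding the inequalities that define $v\in My$ and $v'\in My'$ now gives (3.1). If $y,y'\in J_rx$, then (3.1) yields $\|y-y'\|^2\le r\|B\|\|y-y'\|^2$, so $y=y'$.

For existence, fix $x\in H$, and for $w\in D$ let
$$E(w)=\{u\in D:\ G(w,u)+\langle B(u-w),u-w\rangle+r^{-1}\langle u-x,u-w\rangle\le0\}.$$
This is a sublevel set of a proper, lower semicontinuous, strongly convex function, so it is weakly compact. For a convex combination $u=\sum t_jw_j$ of points of $D$,
$$\sum_jt_j\big[G(u,w_j)-r^{-1}\langle u-x,u-w_j\rangle\big]\ge G(u,u)=0.$$
Some bracket is therefore nonnegative, and then $u\in E(w_j)$ by (3.2). Lemma 2.2 gives a point $y\in\bigcap_wE(w)$.

Fix $w\in D$ and put $y_t=y+t(w-y)$ for $0<t<1$. Convexity and antisymmetry give
$$\phi(y_t,y)\ge-\tfrac t{1-t}\phi(y_t,w),\qquad\langle Ty_t,\eta(y,y_t)\rangle\ge-t\langle Ty_t,\eta(w,y)\rangle,$$
and $f(y)-f(y_t)\ge-t(f(w)-f(y))$. By (A3) and hemicontinuity, $\liminf_{t\downarrow0}G(y_t,y)/t\ge-G(y,w)$. Dividing the inequality $y\in E(y_t)$ by $t$ and letting $t\downarrow0$, we get $G(y,w)\ge r^{-1}\langle x-y,w-y\rangle$. Thus $y\in J_rx$. ■

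Fix $0<\underline r\le\bar r$ such that
$$\gamma:=\min\Big\{\tfrac12,\ 1-\bar r\big(\|B_1\|+\tfrac1{4\mu}\big),\ 1-\bar r\|B_2\|\Big\}>0.$$
For $x\in H_1$ and $0<r\le\bar r$, define the residuals
$$d_1=x-J_r^{(1)}(x-rFx),\qquad d_2=Ax-J_r^{(2)}Ax,\qquad d_3=Ax-SAx.$$
They all vanish exactly when $x\in\Gamma$. For $\lambda\in[1,\infty)^2$ put
$$\Delta_{r,\lambda}(x)=\lambda_1\Big[\big(1-\tfrac r{4\mu}\big)\|d_1\|^2+r\langle B_1d_1,d_1\rangle\Big]+\lambda_2\Big[\|d_2\|^2+r\langle B_2d_2,d_2\rangle\Big]+\tfrac12\|d_3\|^2,$$
$$b_{r,\lambda}(x)=\lambda_1(I+2rB_1)d_1+\lambda_2A^*(I+2rB_2)d_2+A^*d_3.$$
The factors $I+2rB_i$ are the main change from (1.2).

**Lemma 3.2.** *Write $\Delta=\Delta_{r,\lambda}(x)$ and $b=b_{r,\lambda}(x)$. There is $\Lambda>0$, depending only on $\lambda$, $\gamma$ and $\|A\|$, such that*
$$\Delta\ge\gamma\sum_{j=1}^3\|d_j\|^2,\qquad\|b\|^2\le\Lambda\Delta.\tag{3.3}$$
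*Moreover,*
$$\Delta+\langle b,z-x\rangle+rQ_\lambda(z-x)\le0\quad\forall z\in\Gamma.\tag{3.4}$$

*Proof.* The estimates (3.3) follow from $\lambda_i\ge1$, the definition of $\gamma$, and $\|I+2rB_i\|\le3$.

Let $z\in\Gamma$, $h=z-x$, $y=x-d_1\in C_1$ and $\bar x=P_{C_1}x$. Since $d_1/r-Fx\in M_1y$ and $-Fz\in M_1z$, inequality (3.1) gives
$$\langle d_1,z-y\rangle+r\langle B_1(z-y),z-y\rangle\le r\langle F\bar x-Fz,z-y\rangle.$$
As $\|\bar x-y\|\le\|d_1\|$, we have
$$\langle F\bar x-Fz,z-y\rangle\le-\mu\|F\bar x-Fz\|^2+\|F\bar x-Fz\|\|d_1\|\le\frac{\|d_1\|^2}{4\mu}.$$
Substituting $z-y=h+d_1$, we obtain
$$\big(1-\tfrac r{4\mu}\big)\|d_1\|^2+r\langle B_1d_1,d_1\rangle+\langle(I+2rB_1)d_1,h\rangle+rQ_1(h)\le0.$$
In the same way, $d_2/r\in M_2(Ax-d_2)$ and $0\in M_2(Az)$ give
$$\|d_2\|^2+r\langle B_2d_2,d_2\rangle+\langle(I+2rB_2)d_2,Ah\rangle+rQ_2(h)\le0.$$
Finally, Lemma 2.1(i) gives $\frac12\|d_3\|^2+\langle d_3,Ah\rangle\le0$. Adding these three inequalities with weights $\lambda_1,\lambda_2,1$ proves (3.4). ■

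By Example 1.1, neither half need have a demiclosedness property. The next lemma shows that the two halves together do.

**Lemma 3.3.** *Assume (J). Let $x_n\rightharpoonup x$ and $r_n\in[\underline r,\bar r]$, and suppose that the three residuals at $(x_n,r_n)$ tend to zero. Then $x\in\Gamma$. In particular, $\Gamma$ is weakly sequentially closed.*

*Proof.* The operators $N_1=M_1+F$ and $N_2=M_2$ satisfy (3.1), since $F$ is monotone on $C_1$. Denote the residuals by $d_{j,n}$, and put
$$y_{i,n}=A_ix_n-d_{i,n},\qquad v_{1,n}=d_{1,n}/r_n-Fx_n+Fy_{1,n},\qquad v_{2,n}=d_{2,n}/r_n.$$
Then $v_{i,n}\in N_iy_{i,n}$ and $v_{i,n}\to0$. Passing to a subsequence, assume that $Q_i(x_n-x)\to\omega_i$ for $i=1,2$. For fixed $y\in H_i$, expansion of the quadratic form gives
$$\langle B_i(y_{i,n}-y),y_{i,n}-y\rangle\to\langle B_i(A_ix-y),A_ix-y\rangle+\omega_i.$$
Hence (3.1) yields
$$\langle v,y-A_ix\rangle\ge\langle B_i(A_ix-y),A_ix-y\rangle+\omega_i\quad\text{whenever }v\in N_iy.\tag{3.5}$$

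Taking $(y,v)=(y_{i,m},v_{i,m})$ and letting $m\to\infty$, we find $0\ge2\omega_i$. Given $\tau>0$, choose $\lambda$ and $K$ as in (J). Since $K(x_n-x)\to0$,
$$0\ge\omega_1+\omega_2\ge\lambda_1\omega_1+\lambda_2\omega_2\ge-\tau\sup_n\|x_n-x\|^2.$$
As $\tau$ is arbitrary, $\omega_1=\omega_2=0$.

Now choose $r\in(0,\bar r]$ with $r(\|B_1\|+1/\mu)<1$, and let $d_1,d_2$ be the residuals at $(x,r)$. Inserting the corresponding pairs $(y,v)$ in (3.5) gives
$$\big(r^{-1}-\mu^{-1}-\|B_1\|\big)\|d_1\|^2\le0,\qquad\big(r^{-1}-\|B_2\|\big)\|d_2\|^2\le0.$$
So $d_1=d_2=0$. Lemma 2.1(ii) gives $SAx=Ax$. ■

We first treat condition (J₀).

**Algorithm 3.1.**

(1) Take $\lambda$ as in (J₀), $r_n\in[\underline r,\bar r]$, and $a_n\in(0,1)$ with $a_n\to0$ and $\sum a_n=\infty$. Take $t_n$ with $0<\inf t_n\le\sup t_n<2$, and choose $x_1\in H_1$.

(2) For $n\ge1$, compute $y_n=a_ng(x_n)+(1-a_n)x_n$, $\Delta_n=\Delta_{r_n,\lambda}(y_n)$ and $b_n=b_{r_n,\lambda}(y_n)$.

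(3) Set $x_{n+1}=y_n-t_n\Delta_n\|b_n\|^{-2}b_n$ if $b_n\ne0$, and $x_{n+1}=y_n$ otherwise.

**Theorem 3.4.** *Suppose that Assumption 3.1 and (J₀) hold. Then $\Gamma$ is closed and convex, and the sequence generated by Algorithm 3.1 converges strongly to the unique point $z=P_\Gamma g(z)$.*

*Proof.* Fix $r\in(0,\bar r]$. By (3.4) and (J₀), each set
$$\{w:\Delta_{r,\lambda}(x)+\langle b_{r,\lambda}(x),w-x\rangle\le0\}$$
contains $\Gamma$. By (3.3), it excludes $x$ if $x\notin\Gamma$. Thus $\Gamma$ is an intersection of closed convex sets, and the contraction $P_\Gamma g$ has a unique fixed point $z$.

We have $\langle b_n,y_n-z\rangle\ge\Delta_n$, so $b_n=0$ implies $\Delta_n=0$. Expanding the square in step (3) and using (3.3), we get
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-c\Delta_n,\qquad c=\Lambda^{-1}\inf_nt_n(2-t_n)>0.$$
Put $\delta_n=(1-\kappa)a_n$. Then
$$\|x_{n+1}-z\|\le\|y_n-z\|\le(1-\delta_n)\|x_n-z\|+a_n\|g(z)-z\|,$$
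so $\{x_n\}$ and $\{y_n\}$ are bounded.

Let $s_n=\|x_n-z\|^2$. Apply the inequality $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $p+q=y_n-z$ and $q=a_n(g(z)-z)$. This gives
$$s_{n+1}\le(1-\delta_n)s_n+2a_n\langle g(z)-z,y_n-z\rangle-c\Delta_n.\tag{3.6}$$
Suppose that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then (3.6) gives $\Delta_{n_k}\to0$. By (3.3) and Lemma 3.3, every weak cluster point of $\{y_{n_k}\}$ lies in $\Gamma$. Lemma 2.1(iii) therefore gives $\limsup_k\langle g(z)-z,y_{n_k}-z\rangle\le0$, and Lemma 2.3 shows that $s_n\to0$. ■

**Remark 3.1.** With $B_1=B_2=0$, Theorem 3.4 covers the setting of [16, Theorem 3.3] and gives the same limit, for $\sup r_n<4\mu$. As in [16], the iteration does not use $\|A\|$.

We turn to condition (J). Fix $r\in[\underline r,\bar r]$, and let $\lambda^n,K_n$ be given by (J) for $\tau=n^{-3}$. Write $\Delta^n=\Delta_{r,\lambda^n}$ and $b^n=b_{r,\lambda^n}$.

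**Procedure $\Sigma_n(u,W)$.** Here $u\in H_1$, and $W$ is a closed ball or $H_1$.

(1) Write $W\cap\mathbb B(u,n)$ as a finite union of closed convex *cells*, such that $\|K_n(x-x')\|^2\le1/n$ for $x,x'$ in the same cell. A grid of cubes in the range of $K_n$ provides such cells.

(2) In each nonempty cell $U$, start from $\xi_0=P_Uu$. If $\Delta^n(\xi_j)\le10r/n$, accept $\xi_j$ and stop working in $U$. Otherwise let $\xi_{j+1}$ be the projection of $u$ onto
$$\Big\{z\in U:\ \langle u-\xi_j,z-\xi_j\rangle\le0,\ \ \langle b^n(\xi_j),z-\xi_j\rangle\le-\tfrac12\Delta^n(\xi_j)\Big\}.\tag{3.7}$$
If this set is empty, discard $U$.

(3) Return an accepted point nearest to $u$. If no point was accepted, report failure.

Each projection in step (2) is onto an intersection of finitely many balls and half-spaces, so it reduces to a finite-dimensional convex problem.

**Lemma 3.5.** *Assume (J). The procedure always terminates. For fixed $u$ and $W$, the following hold.*

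(i) *If $W$ is a ball and $\Sigma_n(u,W)$ succeeds for infinitely many $n$, then $\Gamma\cap W\ne\emptyset$.*

(ii) *Let $\Gamma\cap W\neq\emptyset$ and $d=\operatorname{dist}(u,\Gamma\cap W)$. Then $\Sigma_n(u,W)$ succeeds for $n\ge d$. Every returned point $w^n$ satisfies $\|w^n-u\|\le d$, and $\operatorname{dist}(w^n,\Gamma)\to0$.*

*Proof.* By (3.7) and (3.3), with $\Lambda_n$ the constant corresponding to $\lambda^n$,
$$\|\xi_{j+1}-u\|^2-\|\xi_j-u\|^2\ge\|\xi_{j+1}-\xi_j\|^2\ge\frac{\Delta^n(\xi_j)}{4\Lambda_n}>\frac{5r}{2n\Lambda_n}.$$
Since $\|\xi_j-u\|\le n$, each cell requires finitely many steps.

By (3.3), the residuals of returned points tend to zero as $n\to\infty$. By Lemma 3.3, their weak cluster points lie in $\Gamma\cap W$. This proves (i).

For (ii), weak sequential closedness gives $z\in\Gamma\cap W$ with $\|z-u\|=d$. If $n\ge d$, then $z$ lies in some cell $U$, and for $x\in U$,
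$$Q_{\lambda^n}(z-x)\ge-n^{-3}(2n)^2-1/n=-5/n.$$
By (3.4), $z$ satisfies the second inequality in (3.7) whenever $\xi_j$ is not accepted. By induction and Lemma 2.1(iii), it also satisfies the first. Hence $U$ is not discarded, and its accepted point is within distance $d$ of $u$. This gives success and $\|w^n-u\|\le d$. If $n<d$, the same bound holds for any returned point because $w^n\in\mathbb B(u,n)$.

Every subsequence of $\{w^n\}$ has a further subsequence converging weakly to some $w\in\Gamma\cap W$. Along it,
$$d\le\|w-u\|\le\liminf\|w^n-u\|\le\limsup\|w^n-u\|\le d.$$
The convergence is therefore strong, and so $\operatorname{dist}(w^n,\Gamma)\to0$. ■

When $\Gamma$ is nonconvex, the returned points may oscillate between different solutions. The next algorithm prevents this by keeping a list of points and revising it only when a search fails.

**Algorithm 3.2.** Choose $w_0\in H_1$ and $\theta\in(0,1]$, and put $\theta_k=2^{-k}\theta$. With a list $(w_0,\dots,w_m)$ associate $u_k=g(w_k)$, $W_0=H_1$ and, for $k\ge1$,
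$$W_k=\mathbb B\big(w_k,\|u_k-u_{k-1}\|+\theta_k\big),\qquad\sigma_k=\frac{\theta_k^2}{8(1+\|w_k-u_{k-1}\|)}.$$
Start with the list $(w_0)$. In round $n=1,2,\dots$, do the following.

(1) Run $\Sigma_n(w_k,\mathbb B(w_k,\sigma_k))$ for $k=1,\dots,m$. At the first failure, if there is one, delete $w_k$ and all later entries.

(2) Let $w_m$ now denote the last entry. Run $\Sigma_n(u_m,W_m)$ and append the returned point, if there is one.

(3) Let $x_n$ be the last entry of the list.

**Theorem 3.6.** *Suppose that Assumption 3.1 and (J) hold. Then the sequence generated by Algorithm 3.2 converges strongly to a point $z\in\Gamma$. Moreover:*

(i) *if $\Gamma$ is convex, then $z=P_\Gamma g(z)$;*

(ii) *if $g\equiv u$, then $\|z-u\|\le\operatorname{dist}(u,\Gamma)+\theta$.*

*Proof.* Call an entry *permanent* if it is never deleted. We first show that every position $k\ge1$ eventually holds a permanent entry, and that this entry satisfies
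$$\Gamma\cap\mathbb B(w_k,\sigma_k)\ne\emptyset.\tag{3.8}$$

Suppose that $w_0,\dots,w_{k-1}$ are permanent and $\Gamma\cap W_{k-1}\ne\emptyset$, as is the case for $k=1$. Let $d=\operatorname{dist}(u_{k-1},\Gamma\cap W_{k-1})$. By Lemma 3.5(ii), position $k$ is occupied at the end of every sufficiently late round. If no occupant were permanent, infinitely many outputs of $\Sigma_n(u_{k-1},W_{k-1})$ would be inserted there. Their distances to $\Gamma$ tend to zero, while their radii $\sigma_k$ are at least $\theta_k^2/(8(1+d))$. One of them therefore satisfies (3.8). Since $\sigma_k\le1$, Lemma 3.5(ii) shows that it passes every later test, a contradiction.

So a permanent $w_k$ exists, and Lemma 3.5(i) gives (3.8). As $\sigma_k\le\theta_k$, we also have $\Gamma\cap W_k\ne\emptyset$, which completes the induction.

In any list, $w_{j+1}\in W_j$. Hence the lengths $l_j=\|w_j-w_{j-1}\|$ satisfy $l_{j+1}\le\kappa l_j+\theta_j$ for $j\ge1$. Summation gives
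$$\sum_{j=k+1}^ml_j\le\frac{\kappa l_k+2\theta_k}{1-\kappa},\qquad 1\le k<m.\tag{3.9}$$
From now on, $w_k$ denotes the permanent entry. By (3.9), $\sum l_k<\infty$, so $w_k\to z$ for some $z$. By (3.8), $z\in\Gamma$. Once $w_k$ has been inserted, (3.9) applied to the current list gives
$$\|x_n-z\|\le\|w_k-z\|+\frac{\kappa l_k+2\theta_k}{1-\kappa}.$$
The right side tends to zero as $k\to\infty$. Thus $x_n\to z$.

(i) We show by induction that
$$P_\Gamma u_{k-1}\in W_{k-1}\quad\text{and}\quad\|w_k-P_\Gamma u_{k-1}\|\le\theta_k.\tag{3.10}$$
The inclusion is trivial for $k=1$. If it holds for $k$, Lemma 3.5(ii) gives $a:=\|w_k-u_{k-1}\|\le\operatorname{dist}(u_{k-1},\Gamma)$. For $\zeta$ in the set (3.8), Lemma 2.1(iii) gives
$$\|\zeta-P_\Gamma u_{k-1}\|^2\le(a+\sigma_k)^2-a^2\le2\sigma_k(1+a)=\theta_k^2/4.$$
Since $\sigma_k\le\theta_k/2$, the inequality in (3.10) follows. It implies $\|P_\Gamma u_k-w_k\|\le\|u_k-u_{k-1}\|+\theta_k$, which is the next inclusion. Letting $k\to\infty$ in (3.10) gives $z=P_\Gamma g(z)$.

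(ii) Here $\|w_1-u\|\le\operatorname{dist}(u,\Gamma)$ and $\|z-w_1\|\le\sum_{k\ge1}\theta_k=\theta$. ■

The number of cells can grow exponentially with the rank of $K_n$, so Algorithm 3.1 is preferable whenever (J₀) holds.

We now prove that (J) is necessary. Call two vectors *fully orthogonal* if they are orthogonal for the inner product and for the symmetric bilinear forms of $Q_1$ and $Q_2$.

**Lemma 3.7.** *If (J) fails, there are $\nu>0$ and an ordering $(i,j)$ of $\{1,2\}$ with the following property. Given $\varepsilon>0$ and finitely many vectors, there is a unit vector $h$, fully orthogonal to them, with $Q_i(h)\le-\nu$ and $Q_j(h)\le\varepsilon$.*

*Proof.* For a finite-dimensional subspace $Y\subset H_1$, let $\Omega_Y\subset\mathbb R^2$ be the closure of
$$\{(Q_1(h),Q_2(h)):h\perp Y,\ \|h\|\le1\}.$$
The set $\Omega=\bigcap_Y\Omega_Y$ is compact and contains $0$. It is also convex. Indeed, two of its points can be approximated by the values at fully orthogonal vectors $h,h'$ in the unit ball of $Y^\perp$. The vector $\sqrt t\,h+\sqrt{1-t}\,h'$ then approximates their convex combination.

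Suppose that (J) fails for $\tau$. We claim that $\min_{\omega\in\Omega}\lambda\cdot\omega\le-\tau/2$ for every $\lambda\in[1,\infty)^2$. Otherwise, compactness would give a subspace $Y$ with $Q_\lambda\ge-\frac\tau2\|\cdot\|^2$ on $Y^\perp$. Young's inequality would then give $Q_\lambda(h)\ge-\tau\|h\|^2-c\|P_Yh\|^2$ on $H_1$ for some $c>0$, contrary to the choice of $\tau$.

Since $\Omega$ is compact and convex and the pairing is bilinear, the minimax theorem [20] gives $\omega\in\Omega$ with $\lambda\cdot\omega\le-\tau/2$ for all $\lambda\in[1,\infty)^2$. Thus $\omega_i<0$ and $\omega_j\le0$ for some ordering. Vectors whose values approximate $\omega$ have norms bounded away from zero. Normalizing them proves the assertion with $\nu=-\omega_i/2$. ■

Fix $A,B_1,B_2$ and $\mu$, and let $\mathcal P$ be the class of all problems (1.1) satisfying Assumption 3.1 with these data. A *method* knows these fixed data. At each step it makes one pointwise evaluation of $\phi_i$, $f_i$, $T_i$, $\eta_i$, $F$, $S$, $P_{C_i}$ or a resolvent $J_r^{(i)}$, and then announces an iterate. Its choices may be arbitrary functions of the preceding answers. A *randomized method* may also use a random seed, and its choices are assumed measurable. Algorithms making finitely many evaluations per iteration fit this description by repeating iterates.

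**Theorem 3.8.** *Suppose that each of $Q_1,Q_2$ takes a negative value. Then the following are equivalent.*

(a) *Condition (J) holds.*

(b) *Some deterministic method converges strongly to a solution on every problem in $\mathcal P$.*

(c) *Some randomized method, on every problem in $\mathcal P$, converges weakly to a solution with probability one.*

*Proof.* Theorem 3.6 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (J) fails, and fix a randomized method. We construct a problem on which it fails.

*Step 1: a set of candidate solutions.* Take $i,j,\nu$ from Lemma 3.7, and choose $u$ with $Q_j(u)<0$. Choose $t$ with $Q_i(u)<t^2\nu$. Then choose $h$ as in that lemma, fully orthogonal to $u$, with $t^2Q_j(h)<-Q_j(u)$. Both forms are negative at $u+th$. After normalizing and decreasing $\nu$, we have a unit vector $e_0$ with $Q_1(e_0),Q_2(e_0)\le-\nu$.

Lemma 3.7 now gives unit vectors $e_*,e_1,e_2,\dots$, fully orthogonal to $e_0$ and to each other, such that $Q_i\le-\nu$ at each of them and
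$$Q_j(e_k)\le\tfrac\nu3\,16^{-k}\qquad(k\ge1).$$
Let $E_0$ be the closed span of $\{e_k:k\ge0\}$, and let $E=E_0\oplus\mathbb Re_*$. Then $Q_i\le-\nu\|\cdot\|^2$ on $E$.

Choose a sequence $(s_k)_{k\ge1}$ in $\{3\cdot6^{-l}:l\ge1\}$ that takes each of these values infinitely often. Define the bounded set
$$Z=\Big\{\pm e_0+\sum_{k\in\mathcal I}(s_ke_k+4^{-k}e_0):\ \mathcal I\subset\{1,2,\dots\},\ \sum_{k\in\mathcal I}s_k\le1\Big\}.$$
We claim that
$$Q_j(z-z')\le0\quad\forall z,z'\in Z.\tag{3.11}$$
If the index sets agree, $z-z'$ is a multiple of $e_0$ and the claim is clear. Otherwise let $m$ be the least index at which they differ. Whatever the two signs, $|\langle z-z',e_0\rangle|\ge\frac23\,4^{-m}$. Hence
$$Q_j(z-z')\le-\tfrac{4\nu}9\,16^{-m}+\tfrac\nu3\sum_{k\ge m}16^{-k}<0.$$

*Step 2: a family of problems.* Take $C_1=H_1$, $C_2=H_2$, $f_1=f_2=0$, $F=0$ and $S=I$. For $k=1,2$, take $\eta_k(x,y)=x-y$ and $\alpha_k(y)=\langle B_ky,y\rangle$.

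By (3.11), the restriction of $-B_j$ to $A_jZ$ is monotone. Let $N$ be an extension of it as in Lemma 2.4, and set
$$T_j=B_j,\qquad\phi_j(x,y)=\max_{v\in Nx}\langle v,y-x\rangle.$$
Conditions (A1), (A2) and (A4) are clear. Condition (A3) follows from the bounded range of $N$ and the last assertion of Lemma 2.4. For $z\in Z$ we have $-B_jA_jz\in N(A_jz)$, and therefore $0\in M_j(A_jz)$.

Since $Q_i\le-\nu\|\cdot\|^2$ on $E$, the operator $A_i$ is bounded below on $E$. Thus $X=A_iE$ and $X_0=A_iE_0$ are closed, and $B_i$ is uniformly negative on $X$. By Young's inequality, there are $L,\nu'>0$ such that
$$\langle B_iy,y\rangle\le L\|y-P_Xy\|^2-\nu'\|P_Xy\|^2\quad\forall y\in H_i.\tag{3.12}$$
Let $e\in X$ be a unit vector orthogonal to $X_0$, and put $V=(A_i|_{E_0})^{-1}P_{X_0}$ and $\epsilon=\nu'/\|V\|$. For a $1$-Lipschitz function $\psi:E_0\to[0,\infty)$, define
$$\phi_i=0,\qquad T_iy=L(y-P_Xy)+\epsilon\,\psi(Vy)\,e.$$
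Since $V=VP_X$, we have
$$\epsilon|\psi(Vy)-\psi(Vy')|\,|\langle e,y-y'\rangle|\le\nu'\|P_X(y-y')\|^2.$$
By (3.12), the Lipschitz mapping $T_i$ is relaxed $\eta_i$-$\alpha_i$ monotone. Its resolvent, for every $r>0$, is
$$J_r^{(i)}y=P_Xy+(1+rL)^{-1}(y-P_Xy)-r\epsilon\,\psi(Vy)\,e.$$
Consequently each evaluation is determined by at most one value of $\psi$. We may thus regard the method as querying $\psi$ at one point $\xi_n\in E_0$ in step $n$.

Every zero of $\psi$ in $Z$ belongs to $\Gamma$. Conversely, $x\in\Gamma$ implies $\psi(VA_ix)=0$. Define the continuous linear functional $\ell(x)=\langle VA_ix,e_0\rangle$.

*Step 3: choice of $\psi$.* For $a\in E_0$ and $\rho>0$, define a *well* with centre $a$ and height $\rho$ by
$$\chi_{a,\rho}(x)=\rho+\max\{0,\|x-a\|-6\rho\}.$$
If $\|a'-a\|\le4\rho$ and $\|x-a'\|\ge2\rho$, then
$$\chi_{a',\rho/6}(x)\ge\|x-a'\|-\rho\ge\max\{\rho,\|x-a\|-5\rho\}=\chi_{a,\rho}(x).\tag{3.13}$$

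We construct nonrandom functions $\psi_1\ge\psi_2\ge\cdots$ together with a simulated run, in which the $n$th query is answered by $\psi_n$. Each sign $\pm$ has a current well, initially $\chi_{\pm e_0,1/6}$, and $\psi_1$ is the minimum of these two wells. One sign $s$ is active, initially $+$.

After the simulated iterate $x_n$ is announced, reverse the active sign if
$$\Pr\big(s\,\ell(x_n)\ge\tfrac12\big)\ge\tfrac23.$$
Let $\chi_{a,\rho}$ be the current well of the sign that is now active. Consider the infinitely many points
$$a'=a+s_ke_k+4^{-k}e_0,\qquad\text{where }s_k=3\rho\text{ and }4^{-k}\le\rho.$$
They satisfy $\|a'-a\|\le4\rho$, and the open balls of radius $2\rho$ around them are disjoint. The probabilities that these balls contain one of $\xi_1,\dots,\xi_n$ therefore sum to at most $n$. Choose $a'$ for which this probability is at most $2^{-n}/10$. Make $\chi_{a',\rho/6}$ the current well of the active sign, and put $\psi_{n+1}=\min\{\psi_n,\chi_{a',\rho/6}\}$.

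The function $\psi=\inf_n\psi_n$ is nonnegative and $1$-Lipschitz. At least one sign receives infinitely many wells. The centres for any such sign converge to a point of $Z$ with that sign, and this point is a zero of $\psi$. There are no other zeros, because $\psi(x)=0$ requires wells whose heights tend to zero and whose centres tend to $x$. Thus $\psi$ defines a problem in $\mathcal P$, and $|\ell|\ge\frac23$ on its solution set.

By (3.13), with probability at least $\frac9{10}$ we have $\psi(\xi_n)=\psi_n(\xi_n)$ for all $n$. On this event, the simulated run coincides with the true run on this problem.

*Step 4: failure of convergence.* Suppose that the true run converges weakly to a solution almost surely. Then its probabilities $\Pr(\pm\ell(x_n)\ge\frac12)$ have limits $\pi_\pm$ with $\pi_++\pi_-=1$.

If the active sign is reversed infinitely often, both limits are at least $\frac23-\frac1{10}>\frac12$, which is impossible. Otherwise the active sign is eventually a constant $s$, and $\pi_s\le\frac23+\frac1{10}<1$. But in that case only the sign $s$ produces a zero of $\psi$, so $s\ell\ge\frac23$ on $\Gamma$ and $\pi_s=1$. This contradiction shows that (c) fails. ■

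**Remark 3.2.** The hypothesis on $Q_1,Q_2$ in Theorem 3.8 cannot simply be omitted. On $\ell^2$, take $A=I$, $B_2=-I$, and $B_1$ compact, positive and injective. Then (J) fails. However, the first half of (1.1) is monotone and has a unique solution by (3.1), so it suffices to solve that half. When one of the forms is positive semidefinite, (J) remains sufficient, but we do not give a full classification.

## 4. APPLICATION TO SPLIT VARIATIONAL INCLUSIONS

The proofs of Theorems 3.4 and 3.6 use the equilibrium structure only through Lemma 3.1. They therefore apply to the following inclusion problem as well.

**Corollary 4.1.** *For $i=1,2$, let $B_i$ be bounded and self-adjoint, and let $M_i:H_i\to2^{H_i}$ be such that $M_i-B_i$ is maximal monotone. Let $A,F,S$ be as in Assumption 3.1(iv), with $C_i=H_i$, and suppose that*
$$\Gamma=\{x:\ 0\in M_1x+Fx,\ 0\in M_2(Ax),\ SAx=Ax\}\ne\emptyset.$$
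*Under (J₀), Algorithm 3.1 converges strongly to $z=P_\Gamma g(z)$. Under (J), Algorithm 3.2 converges strongly to a point of $\Gamma$.*

*Proof.* Inequality (3.1) is the monotonicity of $M_i-B_i$. If $r\|B_i\|<1$, then $I+rM_i=r(M_i-B_i)+(I+rB_i)$ is maximal monotone and strongly monotone. Its inverse is therefore single-valued and everywhere defined. So both conclusions of Lemma 3.1 hold. ■

Finally, let $N$ be maximal monotone on $H_2$, let $F_2:H_2\to H_2$ be $\mu_2$-inverse strongly monotone, and let $0<s<2\mu_2$. The mapping $S=(I+sN)^{-1}(I-sF_2)$ is nonexpansive, and its fixed points are the zeros of $N+F_2$. With this choice of $S$, Theorems 3.4 and 3.6 solve the SGMEP over the solution set of a variational inclusion, considered in [16, Section 4], with (1.3) replaced by (1.4) together with (J₀) or (J), respectively.
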